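# Profit Concavity in the Nested Logit Model: A Short Proof and Its Implications

Claude

*Autonomous unpublished manuscript*

Li and Huh (2011) proved that revenue and profit under the Nested Logit model are concave in the market share vector, provided that costs are linear and the products in each branch have a common positive price sensitivity. We give a shorter proof under these assumptions, valid for all positive dissimilarity indices. Two uses of the convexity of the exponential function show that the revenue of each branch is a minimum of affine functions of the shares. The proof needs no Hessian and no auxiliary lemma. The same bound recovers Li and Huh's unconstrained monopoly solution and their quantity-competition equilibrium without first-order conditions.

Keywords: *Nested Logit Model, Multinomial Logit Model, Multi-Product Pricing, Concavity, Jensen's Inequality*

## 1 Introduction and Literature Review

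Logit models are a standard way to describe how customers substitute among differentiated products. The resulting profit need not be concave in prices (Hanson and Martin, 1996), and the usual remedy is to treat market shares as the decision variables. The main theorem of Li and Huh (2011, Theorem 1) justifies this remedy for the Nested Logit model of McFadden (1978). It states that profit is concave in the shares when costs are linear, price sensitivity is positive and constant within each branch, and the dissimilarity indices lie in $(0,1]$. This paper gives a simpler proof of that theorem.

**Earlier Proofs of Concavity.** Song and Xue (2007) and Dong et al. (2009) handle the Multinomial Logit (MNL) model with a single price sensitivity by computing a Hessian. Li and Huh's argument is the simplest that we know in the literature for the nested model. After inverting the demand function, it takes four steps:

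1. Substitute the logarithmic formula for prices into the revenue.
2. Split the result into three double sums, and regroup the last by branch.
3. Prove, through a Hessian, that $u[\log u-\log(1-v)]$ is jointly convex.
4. Apply this lemma once to products and once to branches, composing it with linear maps.

Step 3 can be replaced by a citation of the joint convexity of relative entropy, but that result then carries the weight of the proof.

Later work has mainly widened the scope of the theorem. Keller et al. (2014) treat attraction models, and Keller (2013) gives sufficient conditions for concavity when sensitivities differ within a branch. The conic formulations of Kleywegt and Shao (2021) again rest on relative entropy. Zhang et al. (2018) prove concavity for generalized extreme value models whose sensitivities are constant on separable groups of products.

**The Present Proof and Its Sources.** We replace all four steps by one chain of two elementary inequalities, display (4) below. The revenue is never written out as an explicit function of the shares.

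Proving concavity by exhibiting a minimum of affine functions is a textbook device (Boyd and Vandenberghe, 2004, Section 3.2.3). For a branch with one product, our formula reduces to the classical conjugate identity $u\log(u/v)=\max_t\{ut+u-ve^t\}$. Convex duality is also well established as a way to invert demand (see Fosgerau et al., 2020). Its closest use in pricing is by Zhang et al. (2018). As we recall their argument, they obtain the prices for given shares from a convex minimization and then examine the Hessian of revenue.

That duality works with the log-sum surplus function. We work instead with the attraction of a single branch, without the logarithm. This attraction times the no-purchase share equals the share of the branch, which is linear in the share vector. Hence the minimization represents revenue itself, and no further concavity argument is needed.

**Monopoly and Oligopoly Solutions.** Each price vector gives an affine upper bound on profit. One choice makes the bound constant, which solves the monopolist's unconstrained problem. Another makes each firm's bound independent of its own decision, which solves the quantity competition in which each firm owns one branch. These solutions are Theorems 2 and 3 of Li and Huh. We keep their numbering, and our contribution is the proofs.

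Section 2 proves the concavity theorem and derives the two solutions. Section 3 allows zero market shares, and Section 4 concludes.

## 2 Analysis: The Nested Logit Model

There are $K\ge1$ branches, with $M_k\geq 1$ products in branch $k$ and $M$ products in all. Product $j$ of branch $k$ has quality $a_{jk}$, unit cost $c_{jk}$ and price $p_{jk}$, all real numbers. Branch $k$ has price sensitivity $b_k>0$ and dissimilarity index $\tau_k>0$. Its *attraction* at the price vector $\mathbf p$ is

$$
w_k(\mathbf p)=\Big[\sum_j e^{a_{jk}-b_kp_{jk}}\Big]^{\tau_k}.
$$

The market shares are $q_{jk}=q_{j|k}\,Q_k$, where

$$
q_{j|k}=\frac{e^{a_{jk}-b_kp_{jk}}}{\sum_i e^{a_{ik}-b_kp_{ik}}}
\qquad\text{and}\qquad
Q_k=\frac{w_k(\mathbf p)}{1+\sum_\ell w_\ell(\mathbf p)}. \tag{1}
$$

The MNL model with product-specific sensitivities is the case $M_k=\tau_k=1$.

The branch shares $Q_k=\sum_j q_{jk}$ and the no-purchase share $Q_0=1-\sum_{k=1}^K Q_k$ are affine in the share vector $\mathbf q$. By (1), they satisfy $Q_k=Q_0\,w_k(\mathbf p)$.

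Let $S$ be the convex set of vectors $\mathbf q$ with all $q_{jk}>0$ and $Q_0>0$. Each $\mathbf q\in S$ arises from exactly one price vector $\mathbf p(\mathbf q)$, as is well known (Berry, 1994). Indeed, (1) forces

$$
e^{a_{jk}-b_kp_{jk}}=\frac{q_{jk}}{Q_k}\Big(\frac{Q_k}{Q_0}\Big)^{1/\tau_k}. \tag{2}
$$

Conversely, summing (2) over $j$ gives $w_k(\mathbf p)=Q_k/Q_0$, and (1) follows. We may therefore define branch revenue, total revenue and total profit on $S$ by

$$
R_k(\mathbf q)=\sum_j p_{jk}(\mathbf q)\,q_{jk},\qquad
R(\mathbf q)=\sum_k R_k(\mathbf q),\qquad
\Gamma(\mathbf q)=R(\mathbf q)-\sum_{j,k}c_{jk}q_{jk}.
$$

Li and Huh write $\tau_k\in[0,1]$. At $\tau_k=0$, however, the shares do not determine the prices and $R(\mathbf q)$ is undefined. Our assumptions thus cover their theorem in full.

### 2.1 Concavity of Revenue and Profit

We compare the true prices $\mathbf p(\mathbf q)$ with an arbitrary price vector $\mathbf x\in\mathbb R^M$. Define

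$$
L_k(\mathbf q,\mathbf x)=\sum_j q_{jk}x_{jk}+\frac{Q_0\,w_k(\mathbf x)-Q_k}{b_k\tau_k}. \tag{3}
$$

For fixed $\mathbf x$, this is an affine function of $\mathbf q$.

**Theorem 1.** *In model (1) with all $b_k,\tau_k>0$, we have $R_k(\mathbf q)=\min_{\mathbf x}L_k(\mathbf q,\mathbf x)$ for every $\mathbf q\in S$. Consequently each $R_k$, as well as $R$ and $\Gamma$, is jointly concave on $S$.*

*Proof.* Fix $\mathbf q\in S$ and let $\mathbf p=\mathbf p(\mathbf q)$. For every $\mathbf x$,

$$
\frac{w_k(\mathbf x)}{w_k(\mathbf p)}
=\Big[\sum_j q_{j|k}\,e^{b_k(p_{jk}-x_{jk})}\Big]^{\tau_k}
\ \ge\ e^{\,b_k\tau_k\sum_j q_{j|k}(p_{jk}-x_{jk})}
\ \ge\ 1+b_k\tau_k\sum_j q_{j|k}(p_{jk}-x_{jk}), \tag{4}
$$

by the definition of $q_{j|k}$, Jensen's inequality, and $e^t\ge1+t$. Multiplying by $Q_k=Q_0w_k(\mathbf p)$ and rearranging gives $R_k(\mathbf q)\le L_k(\mathbf q,\mathbf x)$, with equality at $\mathbf x=\mathbf p$. Thus $R_k$ is a minimum of affine functions, and so it is concave. Summing over $k$ and subtracting the linear cost preserve concavity. $\square$

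The equality case is easy to read off. The first inequality in (4) is tight only if $p_{jk}-x_{jk}$ is the same for all $j$, and the second is then tight only if this common value is zero. Hence

$$
R_k(\mathbf q)=L_k(\mathbf q,\mathbf x)\quad\Longleftrightarrow\quad x_{jk}=p_{jk}(\mathbf q)\ \text{ for all } j. \tag{5}
$$

It follows that $R$ and $\Gamma$ are strictly concave. At any $\mathbf q\in S$, the affine function $\sum_kL_k(\cdot,\mathbf p(\mathbf q))$ touches $R$, and it lies strictly above $R$ at every other point of $S$.

### 2.2 The Profit-Maximizing Prices

Following Li and Huh, let $\overline A_k=w_k(\mathbf c)/e$, where $\mathbf c$ is the cost vector. Also let

$$
s_{jk}=\frac{e^{a_{jk}-b_kc_{jk}}}{\sum_i e^{a_{ik}-b_kc_{ik}}}.
$$

This is the value of $q_{j|k}$ whenever all products of branch $k$ carry the same mark-up.

**Theorem 2.** *In model (1) with all $b_k,\tau_k>0$, the maximum of $\Gamma$ over $S$ is the unique root $\rho^*$ of*

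$$
\rho=\sum_k\frac{\overline A_k\,e^{-b_k\tau_k\rho}}{b_k\tau_k}. \tag{6}
$$

*The optimal prices and shares are unique, and are given by*

$$
p^*_{jk}=c_{jk}+\rho^*+\frac1{b_k\tau_k},
\qquad
q^*_{jk}=\frac{\overline A_ke^{-b_k\tau_k\rho^*}}{1+\sum_\ell\overline A_\ell e^{-b_\ell\tau_\ell\rho^*}}\;s_{jk}.
$$

*Proof.* The right side of (6) is positive, continuous and decreasing, so there is exactly one root $\rho^*$. Define $\mathbf p^*$ as stated. Then $w_k(\mathbf p^*)=\overline A_ke^{-b_k\tau_k\rho^*}$, so $\mathbf p^*$ produces the shares $\mathbf q^*$. Taking $\mathbf x=\mathbf p^*$ in Theorem 1 gives, for every $\mathbf q\in S$,

$$
\Gamma(\mathbf q)\le\rho^*\sum_{k=1}^K Q_k+Q_0\sum_{k=1}^K\frac{w_k(\mathbf p^*)}{b_k\tau_k}
=\rho^*(1-Q_0)+Q_0\,\rho^*=\rho^*.
$$

By (5), equality holds exactly when $\mathbf p(\mathbf q)=\mathbf p^*$. $\square$

### 2.3 The Quantity-Competition Equilibrium

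Suppose now that firm $k$ owns branch $k$ and earns $\Gamma_k(\mathbf q)=R_k(\mathbf q)-\sum_jc_{jk}q_{jk}$. It chooses its own shares subject to $\mathbf q\in S$, taking the shares of its rivals as given. Let $W_k>0$ solve $W_ke^{W_k}=\overline A_k$, so that $W_k$ is the Lambert W function evaluated at $\overline A_k$.

**Theorem 3.** *In model (1) with all $b_k,\tau_k>0$, this game has exactly one equilibrium in $S$. Its prices and shares are*

$$
\hat p_{jk}=c_{jk}+\frac{1+W_k}{b_k\tau_k},
\qquad
\hat q_{jk}=\frac{W_k}{1+\sum_\ell W_\ell}\;s_{jk}.
$$

*Proof.* We have $w_k(\hat{\mathbf p})=\overline A_ke^{-W_k}=W_k$, so $\hat{\mathbf p}$ produces the shares $\hat{\mathbf q}$. Taking $\mathbf x=\hat{\mathbf p}$ in Theorem 1 gives

$$
\Gamma_k(\mathbf q)\le\frac{W_k}{b_k\tau_k}\,(Q_0+Q_k).
$$

The sum $Q_0+Q_k$ is the share left over by the rivals, so firm $k$ cannot change the right side. By (5), the firm attains the bound exactly when its prices agree with $\hat{\mathbf p}$. By (2), it can always arrange this by choosing $Q_k/Q_0=W_k$ and $q_{jk}/Q_k=s_{jk}$. Therefore $\mathbf q$ is an equilibrium if and only if $\mathbf p(\mathbf q)=\hat{\mathbf p}$. $\square$

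## 3 Application: Models with Stock-Outs

In the dynamic pricing model of Li and Huh (2011, Section 3.3), a product that has sold out receives a share of zero. To cover this case, let $S^+=\{\mathbf q\ge\mathbf 0: Q_0>0\}$. A product with zero share is regarded as withdrawn and earns nothing, while the remaining products are priced by (2). The same affine functions still represent the revenue.

**Corollary 1.** *If all $b_k,\tau_k>0$, then $R_k(\mathbf q)=\inf_{\mathbf x}L_k(\mathbf q,\mathbf x)$ for every $\mathbf q\in S^+$. Hence $R$ and $\Gamma$ are concave on $S^+$.*

*Proof.* If $q_{jk}=0$, then $x_{jk}$ enters (3) only through $w_k(\mathbf x)$, which decreases in $x_{jk}$. The infimum over these coordinates is therefore approached by sending them to $+\infty$. If $Q_k=0$, the limit is $0=R_k(\mathbf q)$. Otherwise the limit is the function (3) for the model without the withdrawn products, and its minimum is $R_k(\mathbf q)$ by Theorem 1. $\square$

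## 4 Concluding Remarks

For the Nested Logit model with linear costs and a common price sensitivity in each branch, concavity, the monopoly solution and the quantity-competition equilibrium all follow from inequality (4).

The inequality also shows the role of each assumption. A common sensitivity lets $b_k$ come out of the sum over products, so that what remains is the revenue of the branch. The argument makes no claim when sensitivities differ within a branch. The index $\tau_k$ only has to be positive. Indices above one are not new to pricing: Gallego and Wang (2014) characterize optimal prices for them, and also for product-specific sensitivities. Here they need no separate treatment.
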